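\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption H}

\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Ps}{\mathsf{P}}
\newcommand{\Es}{\mathsf{E}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rT}{\textup{\textsf{(T)}}}
\newcommand{\rR}{\textup{\textsf{(R)}}}
\newcommand{\rW}{\textup{\textsf{(W)}}}
\newcommand{\rI}{\textup{\textsf{(I)}}}
\newcommand{\rS}{\textup{\textsf{(S)}}}

\begin{document}
\title{Density estimation for RWRE against the drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random walk on $\mathbb Z$, in an i.i.d.\ environment with H\"older density $f$, is observed until it hits the site $n$. Havet, Lerasle and Moulines estimate $f$ adaptively when the walk is recurrent or transient to the right. We determine how far this extends to walks transient to the left, when the trajectory has the annealed law conditioned on reaching $n$. For two distinct H\"older densities, these laws are asymptotically singular except in two cases, where they are mutually contiguous. Either both densities are weakly transient to the left and are exponential tilts of each other, or they are the beta densities with parameters $(a,b)$ and $(b-1,a+1)$, with $b>a+2$. No estimator is consistent at both members of such a pair. Conversely, we construct one estimator that is consistent in supremum norm at every H\"older density belonging to no such pair. It converges in probability at a polynomial rate, under a Kesten moment condition in the right-transient and strongly left-transient regimes.
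\end{abstract}
\maketitle

\section{Introduction}

Random walks in random environment (RWRE) model motion through a disordered medium, such as the progress of the opening fork in a DNA molecule that is pulled apart. On $\mathbb Z$, each site $y$ carries a probability $\omega_y$ of stepping to the right, and the $\omega_y$ are i.i.d.\ with an unknown density $f$. The statistician sees one trajectory, stopped at the time $T_n$ when it first hits $n$, and wants to recover $f$.

Inference from one trajectory goes back to Adelman and Enriquez \cite{AE}. Parametric likelihood methods were developed in \cite{CFLLM,CFLL}, among others, and Diel and Lerasle \cite{DL} estimated the beta-moments and the distribution function of the environment. Havet, Lerasle and Moulines \cite{HLM} then built a density estimator. For a $\beta$-H\"older density, $\beta\le2$, they bound its error in supremum norm by a multiple of
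\[
\Big(\frac{\log n}{\sqrt n}\Big)^{\beta/(\beta+2)}\qquad\text{or}\qquad \Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+4+4\kappa)},
\]
according as the walk is recurrent or transient to the right with Kesten exponent $\kappa$. A main feature of their estimator is that it does not need to be told the regime.

These two regimes are those in which $T_n$ is almost surely finite. However, holding a trajectory that reached $n$ does not certify that one of them applies. If an experiment is repeated in fresh environments and only completed runs are recorded, each record follows the annealed law conditioned on $\{T_n<\infty\}$, whatever the drift. For a walk transient to the left this event is exponentially unlikely. We ask what the trajectory reveals given that it occurs, and hence how far adaptation to the regime can be pushed.

Our first contribution is a pair of lower bounds. When the walk is \emph{weakly} transient to the left, the information that the trajectory carries about an exponential tilt of $f$ stays bounded as $n\to\infty$. When it is \emph{strongly} transient to the left, a beta environment cannot be consistently distinguished from a second beta environment that is transient to the right.

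Our second contribution is to show that there is no other obstruction among H\"older densities. We construct one estimator that is consistent at every density not affected by these two phenomena. In particular, a small adverse drift can destroy consistency, while a large one restores it for all but the beta laws. The reason is that a walk which overcomes a strong drift looks like the time reversal of a walk which follows another drift, and the direction of time can be detected unless the environment is beta. Under a Kesten condition in the right-transient and strongly left-transient regimes, the estimator converges in probability at a polynomial rate. In the setting of \cite{HLM}, this rate equals the first one above and is faster than the second.

The probabilistic background is due to Afanasyev. He divided left-transient walks into three types, found the asymptotics of the probability of reaching $n$ \cite{Af90}, and studied $T_n$ on that event \cite{Af16,Af18}. The orders of magnitude of this probability that appear below are therefore not new. The exponential changes of measure that we use are standard for subcritical branching processes in random environment \cite{GKV,ABKV}. The loss of a tilt parameter under conditioning is familiar from random walk bridges and conditioned Galton--Watson trees \cite{Kennedy}. Beta and Dirichlet environments are known to be stable under time reversal \cite{ST}, and Poudevigne \cite{Pou} showed that this characterizes them on a large class of graphs. Lemma~\ref{lem:beta} is a statement of the same kind for the chain of left steps, and its proof follows Johnson's classical characterization of the P\'olya urn \cite{Zabell}. We know of no earlier work on inference for the conditioned left-transient walk.

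Section~\ref{sec:setting} describes the model and its five regimes. The estimator is built in Section~\ref{sec:est}, the results are stated in Section~\ref{sec:main}, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:proof} contains the proofs.

\section{Random walks in random environment (RWRE)}\label{sec:setting}

Let $\omega=(\omega_y)_{y\in\mathbb Z}$ be i.i.d.\ with density $f$ on $(0,1)$. Under the quenched law $P_\omega$, the walk $(X_t)$ starts at $0$ and jumps from $y$ to $y+1$ with probability $\omega_y$, and to $y-1$ otherwise. Let $\Pb^f$ be the joint law of $(\omega,X)$, with expectation $\Eb^f$. Put $T_n=\inf\{t:X_t=n\}$ and $p_n=\Pb^f(T_n<\infty)>0$. The law of the observation is
\[
\Qb_n^f=\Pb^f\big((X_0,\dots,X_{T_n})\in\cdot\mid T_n<\infty\big).
\]

For $0<\beta\le1$, let $\Sigma(\beta)$ be the set of $\beta$-H\"older probability densities on $[0,1]$. For $1<\beta\le2$, let it be the set of densities with a $(\beta-1)$-H\"older derivative. Let $\Hc$ be the union of these sets. We write $\Bb^{a,b}(u)=u^{a-1}(1-u)^{b-1}/\mathrm B(a,b)$ for the beta density, which is in $\Hc$ exactly when $a,b\ge1$.

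Set $\rho(u)=(1-u)/u$ and $\rho_y=\rho(\omega_y)$. For $f\in\Hc$ define
\[
\Lambda(t)=\int_0^1\rho^{-t}f,\qquad f_t=\frac{\rho^{-t}f}{\Lambda(t)}\quad\text{when }\Lambda(t)<\infty .
\]
We call $f_t$ a \emph{tilt} of $f$. The function $\Lambda$ is finite on $(-1,1)$ and strictly convex where it is finite. If $f(1)>0$, it tends to infinity as $t\uparrow1$. If $f(1)=0$, it is finite in a neighbourhood of $1$, by H\"older continuity. Let
\[
s=\operatorname*{argmin}_{0\le t\le 1}\Lambda(t),\qquad \gamma=\Lambda(s).
\]
Since $\Lambda'(0)=-\Eb^f[\log\rho_0]$, Solomon's criterion \cite{Solomon} and the subdivision of \cite{Af90} put each $f\in\Hc$ in exactly one of the following regimes. The last column defines the \emph{effective density} $\bar f$, with $f^*(u)=f_1(1-u)$.
\begin{center}
\begin{tabular}{llll}
 & regime & condition & $\bar f$\\ \hline
\rT & transient to the right & $s=0$, $\Lambda'(0)>0$ & $f$\\
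\rR & recurrent & $s=0$, $\Lambda'(0)=0$ & $f$\\
\rW & weakly transient to the left & $0<s<1$ & $f_s$\\
\rI & intermediately transient to the left & $s=1$, $\Lambda'(1)=0$ & $f^*$\\
\rS & strongly transient to the left & $s=1$, $\Lambda'(1)<0$ & $f^*$
\end{tabular}
\end{center}
In \rT{} and \rR{} we have $p_n=\gamma=1$, and $\Qb_n^f$ is the law studied in \cite{HLM}. In the other regimes $\gamma<1$.

The integral $\int\rho^t\bar f$ equals $\Lambda(s-t)/\gamma$ if $s<1$, and $\Lambda(1+t)/\gamma$ if $s=1$. So under $\bar f$ the variable $\log\rho$ has exponential moments near $0$. Its mean is zero in \rR, \rW, \rI{} and negative in \rT, \rS. The next assumption is used only for rates of convergence.

\begin{assumption}
In regimes \rT{} and \rS, there is $\kappa>0$ with $\int\rho^\kappa\bar f=1$ and $\int\rho^\kappa(\log^+\!\rho)\,\bar f<\infty$. In the other regimes nothing is assumed, and we put $\kappa=0$.
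\end{assumption}

In \rT{} this is the assumption of \cite{HLM}. In \rS{} the exponent solves $\Lambda(1+\kappa)=\Lambda(1)$.

Define the potential by $S_0=0$ and $S_{y+1}-S_y=\log\rho_y$ for $y\in\mathbb Z$, and put
\[
A=\sum_{y\le0}e^{S_y},\qquad W_n=\sum_{y=0}^ne^{S_y}\quad(0\le n\le\infty).
\]
Almost surely, $A$ is infinite in \rT{} and \rR, and finite otherwise. The gambler's ruin formulas give $P_\omega(T_n<T_{-1})=1/W_n$ and, when $A<\infty$, for a walk started at $x\le n$,
\begin{equation}\label{eq:ruin}
P_\omega^x(T_n<\infty)=\sum_{y\le x}e^{S_y}\Big/\sum_{y\le n}e^{S_y}.
\end{equation}

Let $L_y$ be the number of left steps from $y$ before $T_n$. Then $L_n=0$, and the number of right steps from $y<n$ is $R_y=L_{y+1}+\one_{\{y\ge0\}}$. For nonnegative integers $\ell_0,\dots,\ell_n$ with $\ell_n=0$,
\begin{multline}\label{eq:quenched}
P_\omega(T_n<\infty,\ L_y=\ell_y\text{ for }0\le y\le n)\\
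=\Big(1-\frac1A\Big)^{\ell_0}\prod_{y=0}^{n-1}\binom{\ell_{y+1}+\ell_y}{\ell_y}\omega_y^{\ell_{y+1}+1}(1-\omega_y)^{\ell_y}.
\end{multline}
This is the path count behind the branching representation of \cite{KKS,CFLLM}. At each site of $\{0,\dots,n-1\}$ the departures can come in any order that ends with a right step, and each of the $\ell_0$ excursions below $0$ returns with probability $1-1/A$. Averaging gives
\begin{equation}\label{eq:annealed}
\Pb^f(T_n<\infty,\ L_y=\ell_y\text{ for }0\le y\le n)=h(\ell_0)\prod_{y=0}^{n-1}K^f(\ell_{y+1},\ell_y),
\end{equation}
where $h(j)=\Eb^f[(1-1/A)^j]$ and $K^f$ is the Markov kernel
\[
K^f(i,j)=\binom{i+j}{i}\mu(i,j),\qquad \mu(i,j)=\int_0^1u^{i+1}(1-u)^jf(u)\,du .
\]
Two identities follow directly from the definitions:
\begin{gather}
\mu(i,j)=\mu(i+1,j)+\mu(i,j+1),\label{eq:pascal}\\
K^f(i,j)=\gamma\,K^{f^*}(j,i)\qquad\text{if }s=1.\label{eq:dual}
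\end{gather}

\section{Estimator construction}\label{sec:est}

The estimator is built in three steps. Ratios with denominator zero are set to $0$ unless stated otherwise.

\subsection*{The regime}
Let $J_n=\#\{0\le y\le n:L_y=0\}$ and
\[
F(i,j)=\#\{0\le y<n:L_{y+1}=i,\ L_y=j\},\qquad F(i)=\sum_jF(i,j).
\]
Put $\widehat\mu(i,j)=F(i,j)\big/\big(F(i)\binom{i+j}{i}\big)$. We measure the empirical failure of \eqref{eq:pascal} by
\[
\Delta_n=\sup_{i,j\ge0}\frac{F(i)F(i+1)}{n^2}\,\big|\widehat\mu(i,j)-\widehat\mu(i+1,j)-\widehat\mu(i,j+1)\big| .
\]
The regime is declared as follows.
\begin{itemize}
\item If $J_n\le n^{1/4}$, declare \rW.
\item If $n^{1/4}<J_n\le n^{3/4}$, declare \rR{} when $L_0\ge n$ and \rI{} otherwise.
\item If $J_n>n^{3/4}$, declare \rT{} when $\Delta_n\le n^{-1/4}$ and \rS{} otherwise.
\end{itemize}
The declared regime fixes the direction in which the left steps are read. For $0\le k\le n$,
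\begin{equation}\label{eq:Y}
Y_k=L_{n-k}\ \text{ in \rT, \rR, \rW},\qquad Y_k=L_k\ \text{ in \rI, \rS}.
\end{equation}

\subsection*{The beta-moments and the tilt}
For a density $g$, $M\ge1$ and $0\le l\le M$, let $m_{M,l}(g)=\binom Ml\int u^l(1-u)^{M-l}g(u)\,du$. Following \cite{DL}, define
\[
\psi_{M,l}(i,j)=\one_{\{i\ge M\}}\binom il\binom j{M-l}\Big/\binom{i+j}M\ \in[0,1],
\]
\[
N^M=\sum_{k=1}^n\one_{\{Y_{k-1}\ge M\}},\qquad \widehat m_{M,l}=\frac1{N^M}\sum_{k=1}^n\psi_{M,l}(Y_{k-1},Y_k).
\]
For $i\ge M$ we have $\binom{i+j}i\psi_{M,l}(i,j)=\binom Ml\binom{i+j-M}{i-l}$. Summing a negative binomial series gives
\begin{equation}\label{eq:unbiased}
\sum_jK^g(i,j)\psi_{M,l}(i,j)=m_{M,l}(g)\qquad(i\ge M).
\end{equation}
Set $\widehat s=0$ if the declared regime is \rT{} or \rR, and $\widehat s=1$ if it is \rI{} or \rS. If it is \rW, let $M_0=\lfloor\sqrt n\rfloor$ and
\[
\widehat s=\big(1-\widehat m_{M_0,M_0-1}/\widehat m_{M_0,M_0}\big)_+ .
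\]

\subsection*{The density}
Put $w_{M,k}(t)=\binom Mk\mathrm B(k+1+t,M-k+1-t)$. Whenever $M-k+1>s$,
\begin{equation}\label{eq:key}
m_{M,k}(f_s)=\frac{w_{M,k}(s)}{\gamma}\int_0^1\Bb^{k+1+s,\,M-k+1-s}f .
\end{equation}
Also $m_{M,k}(f_1)=m_{M,M-k}(f^*)$ if $s=1$. For $x\in[0,1]$ and $k=\min(\lfloor Mx\rfloor,M-1)$, we therefore estimate $f(x)/\gamma$ by
\begin{equation}\label{eq:ghat}
\widehat g^M(x)=\frac{\widehat m_{M,l}}{w_{M,k}(\widehat s)},\qquad
l=\begin{cases}k&\text{in \rT, \rR, \rW},\\ M-k&\text{in \rI, \rS}.\end{cases}
\end{equation}
For $\widehat s=0$ this is a minor variant of the estimator of \cite{HLM}.

As in \cite{HLM}, $M$ is chosen by the Goldenshluger--Lepski method \cite{GL}. Let $V(M)=M\log n/\sqrt{N^M}$, with $V(M)=\infty$ if $N^M=0$, and let $\mathcal M=\{1\le M\le n:V(M)\le1\}$. Define
\[
G(M)=\max_{M'\in\mathcal M}\big(\|\widehat g^M-\widehat g^{M\vee M'}\|_\infty-2V(M')\big)_+
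\]
and let $\widehat M$ minimize $G+2V$ over $\mathcal M$. Our estimator is
\[
\widehat f_n=\widehat g^{\widehat M}\Big/\int_0^1\widehat g^{\widehat M},
\]
with $\widehat f_n=1$ if $\mathcal M$ is empty or the integral vanishes. It uses no knowledge of $\beta$, $\kappa$, $s$ or the regime.

\section{Main results}\label{sec:main}

Call two distinct densities $f,g\in\Hc$ \emph{twins} if one of the following holds:
\begin{enumerate}[(a)]
\item both are in regime \rW, and $g$ is a tilt of $f$;
\item $\{f,g\}=\{\Bb^{a,b},\Bb^{b-1,a+1}\}$ for some $a\ge1$ and $b>a+2$.
\end{enumerate}
In (b), the first density is in regime \rS{} and the second is in regime \rT. Recall that two sequences of laws are mutually contiguous if the same sequences of events have probability tending to $0$ under both.

\begin{theorem}\label{thm:dichotomy}
Let $f,g\in\Hc$ be distinct. If they are twins, then $(\Qb_n^f)$ and $(\Qb_n^g)$ are mutually contiguous. Otherwise, $\|\Qb_n^f-\Qb_n^g\|_{\mathrm{TV}}\to1$.
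\end{theorem}

Both obstructions have non-asymptotic forms.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(i)]
\item Let $f\in\Hc$ be in regime \rW. There are $t_0,C>0$, depending on $f$, such that
\[
\sup_{n\ge1}\chi^2\big(\Qb_n^{f_t},\Qb_n^f\big)\le Ct^2\qquad(|t|\le t_0).
\]
Moreover, there are $c,c'>0$ such that, for all $n,r\ge1$ and every estimator $\widetilde f$ based on $r$ independent trajectories,
\[
\max_{g\in\{f,\,f_{c/\sqrt r}\}}(\Qb_n^g)^{\otimes r}\Big(\|\widetilde f-g\|_1\ge\frac{c'}{\sqrt r}\Big)\ge\frac14 .
\]
\item Let $f=\Bb^{a,b}$ with $a\ge1$ and $b>a+2$. Then $f^*=\Bb^{b-1,a+1}$ and, for all $n\ge1$,
\[
\Qb_n^f\le\frac{b-1}{b-a-2}\,\Qb_n^{f^*},\qquad \|\Qb_n^f-\Qb_n^{f^*}\|_{\mathrm{TV}}\le\frac{a+1}{b-1}.
\]
\end{enumerate}
\end{theorem}

The lower bound in (i) does not decrease with the length of the trajectories. It holds a fortiori in supremum norm. If $f$ vanishes near $0$ and $1$, its tilts are as smooth as $f$.

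For the upper bound, let $\mathcal N\subset\Hc$ consist of the densities in regime \rW{} with $f(1)=0$, together with the beta densities in regime \rS.

\begin{theorem}\label{thm:upper}
Let $\beta\in(0,2]$ and $f\in\Sigma(\beta)\setminus\mathcal N$. Then $\|\widehat f_n-f\|_\infty\to0$ in $\Qb_n^f$-probability. If Assumption H holds, there is a constant $C_f$ such that
\[
\Qb_n^f\bigg(\|\widehat f_n-f\|_\infty\le C_f\Big(\frac{\log n}{\sqrt n}\Big)^{\beta/(\beta+2+\kappa)}\bigg)\longrightarrow1 .
\]
\end{theorem}

This bound holds in probability, whereas the transient bound of \cite{HLM} holds in expectation. We do not claim that its exponent is optimal. The upper and lower bounds match at the level of consistency.

\begin{corollary}\label{cor}
An estimator that is consistent in $L^1$ at $f$ also converges to $f$ under every twin of $f$. The estimator $\widehat f_n$ is consistent in supremum norm at every $f\in\Hc$ that has no twin.
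\end{corollary}

\begin{proof}
The first claim follows from contiguity. For the second, we check that each $f\in\mathcal N$ has a twin. This is clear for the beta densities. So let $f$ be in \rW, $\alpha$-H\"older with $\alpha\le1$, and such that $f(1)=0$. Take $0<t<\min(s,\alpha)$. Then $(1-u)^{-t}f(u)$ is $(\alpha-t)$-H\"older: for an increment of length $\delta$, use $f(u)\le C(1-u)^\alpha$ and distinguish whether it lies within distance $\delta$ of $1$. As $u^t$ is also H\"older, $f_t\in\Hc$. Its function $\Lambda(t+\cdot)/\Lambda(t)$ is minimal at $s-t\in(0,1)$, so $f_t$ is a twin of $f$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Influence of the drift}
Let $f$ be a smooth recurrent density vanishing near $0$ and $1$. Push the walk to the left by taking $g_\theta\propto\rho^\theta f$. Then $g_\theta$ is in regime \rT, \rR, \rW, \rI{} or \rS{} according as $\theta<0$, $\theta=0$, $0<\theta<1$, $\theta=1$ or $\theta>1$. Assumption H holds for all $\theta$, and no $g_\theta$ is a beta density. So $\widehat f_n$ converges at a polynomial rate for each $\theta\le0$ and each $\theta\ge1$, while no estimator is consistent at two values of $\theta\in(0,1)$. The results of \cite{HLM} thus cannot be extended to the conditioned walk on any neighbourhood of $f$, even within this smooth one-parameter family.

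\subsection{Influence of the boundary}
In regime \rW{} the beta-moments reveal the recurrent tilt $f_s$, and the difficulty is to find $s$. If $f(1)>0$, then $f_s$ has a singularity of order $(1-u)^{-s}$ at $1$, and $\widehat s$ estimates this order. This is where H\"older regularity on the closed interval is used to select one density among its tilts.

\subsection{Beta environments}
For $f=\Bb^{a,b}$, the function $\Lambda(t)=\mathrm B(a+t,b-t)/\mathrm B(a,b)$ is symmetric about $(b-a)/2$. So \rW, \rI{} and \rS{} correspond to $0<b-a<2$, $b-a=2$ and $b-a>2$. For instance, the conditioned walks in the environments $\Bb^{2,31}$ and $\Bb^{30,3}$ are within total variation distance $1/10$ for every $n$. By Corollary~\ref{cor}, the adaptive estimator of \cite{HLM} converges to $\Bb^{30,3}$ under both.

\section{Proof}\label{sec:proof}

Constants $c,C$ may depend on $f$ and change from line to line. We write $\asymp$ for equality up to such constants. ``With high probability'' means with $\Qb_n^f$-probability tending to $1$.

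We use four known estimates. For the second and third, recall that $1/W_n$ is the probability of survival to generation $n$ of a branching process with geometric offspring laws of means $1/\rho_0,1/\rho_1,\dots$
\begin{enumerate}[(K1)]
\item If $\log\rho$ is centred with finite variance under a density $g$, and $\theta>0$, then $\Eb^g[e^{-\theta S_n};S_1,\dots,S_n\ge0]$ and $\Eb^g[e^{\theta S_n};S_1,\dots,S_n<0]$ are $O((n+1)^{-3/2})$ \cite[Proposition 2.1]{ABKV}.
\item Under the same assumption, $\Eb^g[1/W_n]\asymp(n+1)^{-1/2}$; see \cite{Kozlov} or \cite[Theorem 1.1]{AGKV}.
\item In regime \rW, $\Eb^f[1/W_n]\asymp\gamma^n(n+1)^{-3/2}$ \cite[Corollary 1.2]{ABKV}.
\item In regimes \rT{} and \rS, under Assumption H, $\Pb^{\bar f}(W_\infty\ge x)\ge cx^{-\kappa}$ for $x\ge1$ \cite{Kesten}.
\end{enumerate}

\subsection{The chain with the effective density}

Let $\Ps_\lambda$ be the law of a Markov chain $(Y_k)$ with kernel $K^{\bar f}$ and initial law $\lambda$. We keep the notation $N^M$ and $\widehat m_{M,l}$ for this chain. The kernel has positive entries. It is stochastically monotone, since $K^{\bar f}(i,\cdot)$ is a mixture of laws of sums of $i+1$ geometric variables.

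By \eqref{eq:annealed} for $\bar f$, for which $h\equiv1$, the variable $Y_k$ under $\Ps_0$ has the law of the number of left steps from $0$ before $T_k$. Hence
\begin{equation}\label{eq:geom}
\Ps_0(Y_k\ge j)=\Eb^{\bar f}\big[(1-1/W_k)^j\big].
\end{equation}
In particular $u_k:=\Ps_0(Y_k=0)=\Eb^{\bar f}[1/W_k]$ is nonincreasing, and $\Ps_j(Y_k=0)\le u_k$ for all $j$.

In \rR, \rW{} and \rI, (K2) gives $u_k\asymp(k+1)^{-1/2}$, so the chain is recurrent. In \rT{} and \rS, $W_\infty$ is finite under $\bar f$. The chain is then positive recurrent, with invariant law
\[
\pi(j)=\Eb^{\bar f}\big[W_\infty^{-1}(1-W_\infty^{-1})^j\big].
\]
This sequence is strictly decreasing, and $u_k\ge\pi(0)>0$.

\begin{lemma}\label{lem:chain}
Fix an initial law $\lambda$.
\begin{enumerate}[(i)]
\item With $\Ps_\lambda$-probability $1-O(n^{-3})$, for all $1\le M\le n$ with $N^M\ge1$ and all $0\le l\le M$,
\begin{equation}\label{eq:bern}
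|\widehat m_{M,l}-m_{M,l}(\bar f)|\le\sqrt{\frac{12\,m_{M,l}(\bar f)\log n}{N^M}}+\frac{6\log n}{N^M}.
\end{equation}
\item In \rR, \rW{} and \rI, $\Ps_\lambda(Y_n<n)\to0$ and $\Ps_\lambda(N^n<n/2)=O(n^{-3})$.
\item In \rT{} and \rS, assume H. If $1\le M_n\le n$ and $M_n^\kappa(\log n)^2/n\to0$, then $\Ps_\lambda(N^{M_n}\ge cnM_n^{-\kappa})\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the values of $\psi_{M,l}$ on the transitions that follow the successive visits to $[M,\infty)$. They lie in $[0,1]$. By \eqref{eq:unbiased} and the strong Markov property, they have conditional mean $m=m_{M,l}(\bar f)$, hence conditional variance at most $m$. By Bernstein's inequality for martingales \cite{Freedman}, the average of the first $N$ of them is within $\sqrt{2mz/N}+z/N$ of $m$ with probability at least $1-2e^{-z}$. Take $z=6\log n$ and a union bound over the $O(n^3)$ triples $(N,M,l)$.

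(ii) By monotonicity and \eqref{eq:geom}, for all $j$ and all $k\ge n^{1/4}$,
\[
\Ps_j(Y_k<n)\le\Eb^{\bar f}\Big[1\wedge\frac n{W_k}\Big]\le\frac1n+\Pb^{\bar f}\Big(\max_{0\le i\le n^{1/4}}S_i\le2\log n\Big).
\]
The right side tends to $0$ by Donsker's theorem, which gives the first claim. Now split $\{0,\dots,M_0^2-1\}$ into $M_0=\lfloor\sqrt n\rfloor$ blocks of length $M_0$. For large $n$, the fraction of times $k$ in a block with $Y_k<n$ has conditional mean at most $1/8$ given the earlier blocks. By the Azuma--Hoeffding inequality, the average of these fractions exceeds $1/4$ with probability at most $e^{-cM_0}$. If it does not, then $N^n\ge3M_0^2/4\ge n/2$.

(iii) Choose $q\in(0,1)$ with $\int\rho^q\bar f<1$. Jensen's inequality gives $\sum_jK^{\bar f}(i,j)j^q\le(i+1)^q\int\rho^q\bar f$. Thus $1+i^q$ satisfies a geometric drift condition outside a finite set, and the return time $\tau$ to $0$ has an exponential moment \cite[Chapter 15]{MT}.

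Let $\xi\le\tau$ be the number of visits to $[M_n,\infty)$ during an excursion from $0$. By (K4),
\[
\Es_0[\xi]=\frac{\pi([M_n,\infty))}{\pi(0)}\ge\tfrac12\Pb^{\bar f}(W_\infty\ge2M_n)\ge cM_n^{-\kappa}.
\]
For large $n$, it follows that
\[
\Es_0[\xi^2]\le(\log n)^2\Es_0[\xi]+\Es_0[\tau^2;\tau>(\log n)^2]\le2(\log n)^2\Es_0[\xi].
\]
The first $r=\lfloor\pi(0)n/2\rfloor$ excursions from $0$ are i.i.d., and they end before time $n$ with probability tending to $1$. By Chebyshev's inequality, they contain fewer than $r\Es_0[\xi]/2$ such visits with probability at most $8(\log n)^2/(r\Es_0[\xi])$. This tends to $0$.
\end{proof}

\subsection{The conditioned walk}

On $\{T_n<\infty\}$, let $D=-\min_{t\le T_n}X_t$. Write $\Eb_n=\Eb^f[\,\cdot\mid T_n<\infty]$.

\begin{lemma}\label{lem:weak}
In regime \rW, $p_n\asymp\gamma^n(n+1)^{-3/2}$, and there is $\varepsilon>0$ such that
\[
\sup_n\Eb_n\big[e^{\varepsilon(|S_n|+|S_{-D}|+D)}\big]<\infty .
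\]
\end{lemma}

\begin{proof}
Since $\Lambda(s)<1$, we can choose $q\in(s,1)$ with $\Lambda(q)<1$. Then choose $0<\varepsilon<\min(s,q-s)$ with $e^\varepsilon\Lambda(q\pm\varepsilon)<1$.

Let $t=\pm\varepsilon$ and $\theta=s+t\in(0,q)$. We change the density of $\omega_0,\dots,\omega_{n-1}$ from $f=\gamma\rho^sf_s$ to $f_s$, decompose at the time $k$ of the maximum of $S$, and reverse the first $k$ increments. By (K1),
\begin{align}
\Eb^f[e^{tS_n}W_n^{-q}]&\le\gamma^n\,\Eb^{f_s}\big[e^{\theta S_n-q\max_{0\le k\le n}S_k}\big]\notag\\
&=\gamma^n\sum_{k=0}^n\Eb^{f_s}\big[e^{-(q-\theta)S_k};S_1,\dots,S_k\ge0\big]\notag\\
&\hspace{5em}\times\Eb^{f_s}\big[e^{\theta S_{n-k}};S_1,\dots,S_{n-k}<0\big]\notag\\
&\le C\gamma^n(n+1)^{-3/2}.\label{eq:right}
\end{align}

Let $A_d=\sum_{y\le-d}e^{S_y-S_{-d}}$. It has the law of $A$, and $\Eb^f[A^q]\le\sum_{k\ge0}\Lambda(q)^k<\infty$ by subadditivity of $x^q$. The Markov property at $T_{-d}$, formula \eqref{eq:ruin} and the inequality $x\le x^q$ on $[0,1]$ give
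\[
P_\omega(T_n<\infty,\ D=d)\le P_\omega^{-d}(T_n<\infty)\le A_d^q\,e^{qS_{-d}}\,W_n^{-q}.
\]
The variables $A_d$, $S_{-d}$ and $(S_n,W_n)$ are independent. So, for $t,t'\in\{-\varepsilon,\varepsilon\}$, \eqref{eq:right} yields
\[
\Eb^f\big[e^{tS_n+t'S_{-D}+\varepsilon D};T_n<\infty\big]\le C\gamma^n(n+1)^{-3/2}\sum_{d\ge0}\big(e^\varepsilon\Lambda(q+t')\big)^d,
\]
and the series converges. Sum over the four choices of signs. Both claims follow, because $p_n\ge\Eb^f[1/W_n]\ge c\gamma^n(n+1)^{-3/2}$ by (K3).
\end{proof}

From now on, the observed sequence $Y=(Y_0,\dots,Y_n)$ is defined by \eqref{eq:Y} with the \emph{true} regime. It agrees with the sequence used by the estimator when the declared regime is correct.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}[(i)]
\item In \rI{} and \rS, $\eta=(1-\gamma)h$ is a probability, and the law of $Y$ under $\Qb_n^f$ is $\Ps_\eta(\,\cdot\mid Y_n=0)$. Moreover, $v_n:=\Ps_\eta(Y_n=0)$ satisfies $(1-\gamma)u_n\le v_n\le u_n$.
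\item Let $\lambda=\eta$ if $s=1$ and $\lambda=\delta_0$ otherwise. Let $E_n$ be events depending on $(Y_0,\dots,Y_n)$. If $\Ps_\lambda(E_n)=O(n^{-3})$, then $\Qb_n^f(E_n)\to0$. In \rT, \rR{} and \rS, it is enough that $\Ps_\lambda(E_n)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\sum_jh(j)=\Eb^f[A]=\sum_{k\ge0}\Lambda(1)^k=1/(1-\gamma)$. By \eqref{eq:dual}, the right side of \eqref{eq:annealed} equals
\[
\frac{\gamma^n}{1-\gamma}\,\eta(\ell_0)\prod_{y=0}^{n-1}K^{f^*}(\ell_y,\ell_{y+1}),
\]
which identifies the law. The bounds on $v_n$ follow from $\eta(0)=1-\gamma$ and $\Ps_j(Y_n=0)\le u_n$.

(ii) In \rT{} and \rR, $Y$ has law $\Ps_0$. In \rI{} and \rS, part (i) gives $\Qb_n^f(E_n)\le\Ps_\eta(E_n)/v_n$, and $1/v_n$ is $O(\sqrt n)$ in \rI{} and $O(1)$ in \rS.

In \rW, bound the first factor of \eqref{eq:quenched} by $1$ and change the density of $\omega_0,\dots,\omega_{n-1}$ to $f_s$. The likelihood ratio is $\gamma^ne^{sS_n}$, so
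\[
\Pb^f(E_n,\ T_n<\infty,\ S_n\le\log n)\le\gamma^nn\,\Ps_0(E_n).
\]
Lemma~\ref{lem:weak} and Markov's inequality now give $\Qb_n^f(E_n)\le Cn^{-\varepsilon}+Cn^{5/2}\Ps_0(E_n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

(i) The quenched probability of a path with $D=d$ depends only on $\omega_{-d},\dots,\omega_{n-1}$. On these sites the likelihood ratio of $f_t$ to $f$ is $e^{-t(S_n-S_{-d})}\Lambda(t)^{-n-d}$. Summing over paths, we get for every set $E$ of trajectories
\[
\Pb^{f_t}(E,\ T_n<\infty)=\Lambda(t)^{-n}p_n\,\Eb_n[\Xi_t\one_E],\qquad \Xi_t=e^{-t(S_n-S_{-D})}\Lambda(t)^{-D}.
\]
The factor $\Lambda(t)^{-n}$ cancels upon conditioning:
\begin{equation}\label{eq:LR}
\Qb_n^{f_t}(E)=\frac{\Eb_n[\Xi_t\one_E]}{\Eb_n[\Xi_t]},\qquad \Eb_n[\Xi_t]=\Lambda(t)^n\,\frac{\Pb^{f_t}(T_n<\infty)}{p_n}.
\end{equation}
For $|t|\le1/2$ we have $|\log\Xi_t|\le C|t|(|S_n|+|S_{-D}|+D)$. Since $|e^x-1|\le|x|e^{|x|}$, Lemma~\ref{lem:weak} gives $\Eb_n[(\Xi_t-1)^2]\le Ct^2$ and $\Eb_n[\Xi_t]\ge1/2$ for small $|t|$, uniformly in $n$. By \eqref{eq:LR}, the density of $\Qb_n^{f_t}$ with respect to $\Qb_n^f$ is the conditional expectation of $\Xi_t/\Eb_n[\Xi_t]$ given the trajectory. By Jensen's inequality, its variance is at most $Ct^2$. This is the first claim.

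Next, Fatou's lemma gives
\[
\liminf_{t\to0}\frac{\|f_t-f\|_1}{|t|}\ge\int\big|\log\rho+\Lambda'(0)\big|f>0 .
\]
Take $t=c/\sqrt r$ with $c$ small. Then $\|f_t-f\|_1\ge2c'/\sqrt r$ for some $c'>0$. The $\chi^2$-divergence between the $r$-fold products is at most $(1+Ct^2)^r-1\le1$, so their total variation distance is at most $1/2$. The events $\{\|\widetilde f-f\|_1<c'/\sqrt r\}$ and $\{\|\widetilde f-f_t\|_1<c'/\sqrt r\}$ are disjoint. Hence the two error probabilities sum to at least $1/2$.

(ii) Here $f_1=\Bb^{a+1,b-1}$, so $f^*=\Bb^{b-1,a+1}$, and $\gamma=a/(b-1)$. Write $(x)_j=x(x+1)\cdots(x+j-1)$. A path ending at its first visit to $n$ has $\Pb^f$-probability
\[
\prod_{y<n}\frac{(a)_{R_y}(b)_{L_y}}{(a+b)_{R_y+L_y}},
\]
and the denominators are the same under $f^*$. Put
\[
H(j)=\frac{(b)_j}{(a+1)_j},\qquad \phi(j)=\gamma\,\frac{b-1+j}{a+j}\in(\gamma,1].
\]
Then $\phi(0)=1$ and
\[
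\frac{(a)_{j+1}}{(b-1)_{j+1}}=\frac\gamma{H(j)},\qquad\frac{(a)_j}{(b-1)_j}=\frac{\phi(j)}{H(j)}.
\]
Since $R_y=L_{y+1}+\one_{\{y\ge0\}}$, the ratio of the probabilities of the path under $f$ and $f^*$ is
\[
\gamma^n\prod_{y<n}\frac{H(L_y)}{H(L_{y+1})}\prod_{y\le0}\phi(L_y).
\]
The first product telescopes to $1$, because $L_n=0$ and $L_y=0$ for $y\le-D$. Therefore
\begin{equation}\label{eq:betaLR}
\frac{d\Qb_n^f}{d\Qb_n^{f^*}}=\frac{\Phi}{\Eb^{f^*}[\Phi]},\qquad \Phi=\prod_{y\le0}\phi(L_y)\in[\gamma^D,1].
\end{equation}
Now $1\ge\Eb^{f^*}[\Phi]\ge\Pb^{f^*}(D=0)=u_n\ge\pi(0)$. So the density in \eqref{eq:betaLR} is at most $1/\pi(0)$ everywhere and at least $1$ on $\{D=0\}$. The latter shows that the total variation distance is at most $1-\pi(0)$.

It remains to compute $\pi(0)$. The quantity
\[
\frac{K^{f^*}(i,j)}{H(i)}=(b-1)\binom{i+j}i\frac{(a+1)_i(a+1)_j}{(a+b)_{i+j+1}}
\]
is symmetric in $i$ and $j$, so $\pi$ is proportional to $1/H$. Gauss's summation formula gives $\sum_j1/H(j)={}_2F_1(a+1,1;b;1)=(b-1)/(b-a-2)$. Thus $\pi(0)=(b-a-2)/(b-1)$. \qed

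\subsection{Proof of Theorem~\ref{thm:upper}}

We first show that the regime can be recognized. The delicate point is to separate \rS{} from \rT, which rests on the following rigidity property.

\begin{lemma}\label{lem:beta}
In regime \rS, suppose that $\widetilde\mu(i,j)=\pi(j)\mu(i,j)/(\gamma\pi(i))$ satisfies \eqref{eq:pascal} for all $i,j\ge0$. Then $f$ is a beta density.
\end{lemma}

\begin{proof}
The hypothesis reads
\[
\mu(i,j)=\frac{\pi(i)}{\pi(i+1)}\,\mu(i+1,j)+\frac{\pi(j+1)}{\pi(j)}\,\mu(i,j+1).
\]
Put $x_i=\pi(i+1)/(\pi(i)-\pi(i+1))>0$. Subtracting \eqref{eq:pascal} gives the first equality below, and using \eqref{eq:pascal} again gives the second:
\[
\frac{\mu(i+1,j)}{x_i}=\frac{\mu(i,j+1)}{x_j+1}=\frac{\mu(i,j)}{x_i+x_j+1}.
\]
Compute $\mu(i+1,j+1)/\mu(i,j)$ by raising the two indices in either order:
\[
\frac{x_i}{x_i+x_j+1}\cdot\frac{x_j+1}{x_{i+1}+x_j+1}=\frac{x_j+1}{x_i+x_j+1}\cdot\frac{x_i}{x_i+x_{j+1}+1}.
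\]
Hence $x_{i+1}-x_i=x_{j+1}-x_j$ for all $i,j$. So $x_i=x_0+\delta i$, and $\delta\ge0$ by positivity. The moments of the probability density proportional to $uf(u)$ therefore have successive ratios
\[
\frac{\mu(i+1,0)}{\mu(i,0)}=\frac{x_0+\delta i}{2x_0+1+\delta i}.
\]
Moments determine a law on $[0,1]$. If $\delta=0$, these are the moments of a point mass, which is impossible. If $\delta>0$, they are those of $\Bb^{x_0/\delta,\,(x_0+1)/\delta}$. So $f$ is a beta density.
\end{proof}

\begin{lemma}\label{lem:regime}
Unless $f\in\Hc$ is a beta density in regime \rS, the declared regime is correct with high probability.
\end{lemma}

\begin{proof}
\emph{Regime \rW.} By \eqref{eq:annealed}, $p_k=\sum_j(K^f)^k(0,j)h(j)\ge(K^f)^k(0,0)$. Hence
\[
\Pb^f(T_n<\infty,\ L_y=0)=(K^f)^{n-y}(0,0)\,p_y\le p_{n-y}\,p_y .
\]
By Lemma~\ref{lem:weak}, $\Eb_n[J_n]\le\sum_{y=0}^np_{n-y}p_y/p_n\le C$. So $J_n\le n^{1/4}$ with high probability.

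\emph{Regimes \rR{} and \rI.} The mean of $J_n$ is $\sum_{k\le n}u_k$ in \rR. In \rI{} it is $\sum_{k\le n}v_ku_{n-k}/v_n$, by Lemma~\ref{lem:transfer}(i). Both are $O(\sqrt n)$, so $J_n\le n^{3/4}$ with high probability.

For the lower bound, let $\tau_j$ be the time of the $j$th visit of the chain to $0$. In \rR, $\Qb_n^f(J_n\ge j)=\Ps_0(\tau_j\le n)$. In \rI, since $u_{n-k}\ge u_n\ge v_n$,
\[
\Qb_n^f(J_n\ge j)=\sum_{k\le n}\Ps_\eta(\tau_j=k)\frac{u_{n-k}}{v_n}\ge\Ps_\eta(\tau_j\le n).
\]
The return time $\tau$ satisfies the last-exit identity $\sum_{i\le k}u_i\Ps_0(\tau>k-i)=1$. It gives $\Ps_0(\tau>k)\le C(k+1)^{-1/2}$, and so $\Es_0[\tau\wedge n]\le C\sqrt n$. By Markov's inequality, $\tau_j-\tau_1>n/2$ has probability at most $Cj/\sqrt n$. Also $\tau_1$ is finite, by recurrence. Taking $j=\lfloor n^{1/4}\rfloor+1$ shows that $J_n>n^{1/4}$ with high probability.

In \rR, $L_0=Y_n\ge n$ with high probability by Lemma~\ref{lem:chain}(ii). In \rI, $\Qb_n^f(L_0=j)=\eta(j)\Ps_j(Y_n=0)/v_n\le h(j)$. As $h$ is summable, $L_0<n$ with high probability.

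\emph{Regimes \rT{} and \rS.} The ergodic theorem and Lemma~\ref{lem:transfer}(ii) give $J_n/n\to\pi(0)>0$ in probability.

In \rT, $U_{ij}=F(i,j)-F(i)K^f(i,j)$ is a sum of martingale differences, and $\Eb^f[U_{ij}^2]\le\Eb^f[F(i,j)]$. By \eqref{eq:pascal}, $\Delta_n\le3\sup_{i,j}|U_{ij}|/n$. Since $\sum_{i,j}F(i,j)=n$, we get $\Eb^f[\Delta_n^2]\le9/n$. So $\Delta_n\le n^{-1/4}$ with high probability.

In \rS, the ergodic theorem and Lemma~\ref{lem:transfer}(ii) give $F(i,j)/n\to\pi(j)K^{f^*}(j,i)$ and $F(i)/n\to\pi(i)$ in probability. By \eqref{eq:dual}, $\widehat\mu(i,j)\to\widetilde\mu(i,j)$. If $f$ is not a beta density, Lemma~\ref{lem:beta} provides a fixed pair $(i,j)$ at which $\widetilde\mu$ violates \eqref{eq:pascal}. So $\Delta_n\ge c>0$ with high probability.
\end{proof}

Now let $f\in\Sigma(\beta)\setminus\mathcal N$. By Lemmas~\ref{lem:chain}, \ref{lem:transfer} and \ref{lem:regime}, the following event $\Omega_n$ has high probability: the declared regime is correct, the bounds \eqref{eq:bern} hold, and, in \rR, \rW{} and \rI, $N^M\ge n/2$ for all $M\le n$. We work on $\Omega_n$, with $n$ large.

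\subsubsection*{The tilt}
Outside \rW{} we have $\widehat s=s$. In \rW{} we have $f(1)>0$. Let $\alpha=\min(\beta,1)$. For $k\in\{M_0-1,M_0\}$, the beta law in \eqref{eq:key} with $M=M_0$ has mean at least $1-2/M_0$. By Jensen's inequality,
\[
m_{M_0,k}(f_s)=\gamma^{-1}w_{M_0,k}(s)\big(f(1)+O(M_0^{-\alpha})\big).
\]
Furthermore,
\[
w_{M_0,M_0}(s)=\mathrm B(M_0+1+s,1-s)\asymp M_0^{s-1},\qquad \frac{w_{M_0,M_0-1}(s)}{w_{M_0,M_0}(s)}=\frac{M_0(1-s)}{M_0+s}.
\]
By \eqref{eq:bern}, both moments are estimated with relative error $O\big((M_0^{1-s}\log n/n)^{1/2}\big)$. Hence $|\widehat s-s|\le C\big(n^{-\alpha/2}+n^{-(1+s)/4}\sqrt{\log n}\big)$. Both $\alpha/2$ and $(1+s)/4$ exceed $\beta/(2\beta+4)$. So, in \rW,
\begin{equation}\label{eq:shat}
|\widehat s-s|\log n\le n^{-\beta/(2\beta+4)}.
\end{equation}

\subsubsection*{Bias and variance}
Let $M\in\mathcal M$ and $x\in[0,1]$, with $k$ and $l$ as in \eqref{eq:ghat}. The beta law in \eqref{eq:key} has mean within $3/M$ of $x$ and variance at most $1/(4M)$. The H\"older condition, with a first-order Taylor expansion if $\beta>1$, therefore gives
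\[
\Big|\frac{m_{M,l}(\bar f)}{w_{M,k}(s)}-\frac{f(x)}\gamma\Big|\le CM^{-\beta/2}.
\]
In particular $m_{M,l}(\bar f)\le Cw_{M,k}(s)$. For $t\in[0,1]$ and $k\le M-1$,
\[
w_{M,k}(t)=\frac1{M+1}\,\frac{\Gamma(k+1+t)}{\Gamma(k+1)}\,\frac{\Gamma(M-k+1-t)}{\Gamma(M-k+1)}\ge\frac1{8M^2},
\]
because $\Gamma(j+t')\ge\Gamma(j)/2$ for integers $j\ge1$ and $t'\in[0,1]$. Then \eqref{eq:bern} and $V(M)\le1$ yield
\[
\frac{|\widehat m_{M,l}-m_{M,l}(\bar f)|}{w_{M,k}(s)}\le C\Big(\frac{V(M)}{\sqrt{\log n}}+\frac{V(M)^2}{\log n}\Big)\le V(M).
\]
It follows that $\widehat m_{M,l}/w_{M,k}(s)\le C$.

Finally, $\partial_t\log w_{M,k}(t)$ is a difference of two values of $\Gamma'/\Gamma$ on $[1,M+1]$, so its modulus is at most $1+\log M$. By \eqref{eq:shat}, replacing $s$ by $\widehat s$ in the denominator costs at most $C|\widehat s-s|\log n$. Altogether, for all $M\in\mathcal M$,
\[
\|\widehat g^M-f/\gamma\|_\infty\le\mathcal B(M)+V(M),\qquad \mathcal B(M)=C\big(M^{-\beta/2}+|\widehat s-s|\log n\big).
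\]

\subsubsection*{Conclusion of the proof}
The selection step is as in \cite{HLM}. Since $\mathcal B$ is nonincreasing and $V$ is nondecreasing, $G(M)\le2\mathcal B(M)$. Passing through $\widehat g^{M\vee\widehat M}$ and using the definition of $\widehat M$, we get
\[
\|\widehat g^{\widehat M}-\widehat g^M\|_\infty\le G(\widehat M)+2V(M)+G(M)+2V(\widehat M)\le2G(M)+4V(M).
\]
Therefore
\begin{equation}\label{eq:oracle}
\|\widehat g^{\widehat M}-f/\gamma\|_\infty\le5\mathcal B(M)+5V(M)\qquad(M\in\mathcal M).
\end{equation}
As $\int f/\gamma=1/\gamma\ge1$, the error $\|\widehat f_n-f\|_\infty$ is at most $C$ times the left side whenever that side is at most $1/2$.

Under Assumption H, take $M_n=\lfloor(\sqrt n/\log n)^{2/(\beta+2+\kappa)}\rfloor$. Then $N^{M_n}\ge cnM_n^{-\kappa}$ with high probability. This holds on $\Omega_n$ if $\kappa=0$, and follows from Lemmas~\ref{lem:chain}(iii) and \ref{lem:transfer}(ii) if $\kappa>0$. So $V(M_n)\le CM_n^{1+\kappa/2}\log n/\sqrt n$, and $M_n\in\mathcal M$. Inserting $M_n$ in \eqref{eq:oracle}, and using \eqref{eq:shat} in \rW, gives the stated rate.

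Assumption H can fail only in \rT{} and \rS, where $\widehat s=s$. There, for fixed $M$, $N^M/n\to\pi([M,\infty))>0$ in probability, so $V(M)\to0$. Letting $n$ and then $M$ tend to infinity in \eqref{eq:oracle} proves consistency. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

Suppose first that $f$ and $g=f_t$ are both in regime \rW. The function $\Lambda$ associated with $g$ is $\Lambda(t+\cdot)/\Lambda(t)$. Its minimum over $[0,1]$ is interior, hence global, and equals $\gamma/\Lambda(t)$. Lemma~\ref{lem:weak}, applied to $f$ and to $g$, then shows that $\Eb_n[\Xi_t]\le C$ in \eqref{eq:LR}. So for any events $E_n$ and any $x>0$,
\[
\Qb_n^f(E_n)\le\Pb^f(\Xi_t<1/x\mid T_n<\infty)+Cx\,\Qb_n^g(E_n).
\]
By Lemma~\ref{lem:weak}, the first term tends to $0$ as $x\to\infty$, uniformly in $n$. Thus $\Qb_n^g(E_n)\to0$ implies $\Qb_n^f(E_n)\to0$. The converse follows by exchanging $f$ and $g$.

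For beta twins, one direction of contiguity is in Theorem~\ref{thm:lower}(ii). For the other, the density in \eqref{eq:betaLR} is at least $\gamma^D$. Moreover $D\le-\inf_{t\ge0}X_t$, which does not depend on $n$ and is $\Pb^{f^*}$-almost surely finite.

Suppose now that $f$ and $g$ are not twins. We need events $E_n$ with $\Qb_n^f(E_n)\to1$ and $\Qb_n^g(E_n)\to0$. If either density is a beta density in regime \rS, replace it by its twin. By contiguity, it suffices to find $E_n$ for the new pair. The new densities are still distinct and are not twins, and Lemma~\ref{lem:regime} applies to both.

If their regimes differ, the declared regime separates them. If they share a regime other than \rW, neither is in $\mathcal N$, and $\widehat f_n$ separates them by Theorem~\ref{thm:upper}. If both are in \rW, then $\bar f\ne\bar g$, since $g$ is not a tilt of $f$. So $m_{M,M}(\bar f)\ne m_{M,M}(\bar g)$ for some $M\ge1$. By Lemmas~\ref{lem:chain} and \ref{lem:transfer}, the statistic $\widehat m_{M,M}$ converges in probability to the first value under $\Qb_n^f$ and to the second under $\Qb_n^g$. \qed

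\begin{thebibliography}{99}

\bibitem{AE} O. Adelman and N. Enriquez. Random walks in random environment: what a single trajectory tells. \emph{Israel J. Math.} 142, 2004.

\bibitem{Af90} V. I. Afanasyev. On a maximum of a transient random walk in random environment. \emph{Theory Probab. Appl.} 35(2):205--215, 1990.

\bibitem{Af16} V. I. Afanasyev. On the time of attaining a high level by a transient random walk in a random environment. \emph{Teor. Veroyatnost. i Primenen.} 61(2):234--267, 2016.

\bibitem{Af18} V. I. Afanasyev. On the non-recurrent random walk in a random environment. \emph{Discrete Math. Appl.} 28(3):139--156, 2018.

\bibitem{ABKV} V. I. Afanasyev, C. B\"oinghoff, G. Kersting and V. A. Vatutin. Limit theorems for weakly subcritical branching processes in random environment. \emph{J. Theoret. Probab.} 25, 2012. Numbering as in arXiv:1001.1672.

\bibitem{AGKV} V. I. Afanasyev, J. Geiger, G. Kersting and V. A. Vatutin. Criticality for branching processes in random environment. \emph{Ann. Probab.} 33(2):645--673, 2005.

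\bibitem{CFLL} F. Comets, M. Falconnet, O. Loukianov and D. Loukianova. Maximum likelihood estimator consistency for recurrent random walk in a parametric random environment with finite support. \emph{Stochastic Process. Appl.} 126, 2016.

\bibitem{CFLLM} F. Comets, M. Falconnet, O. Loukianov, D. Loukianova and C. Matias. Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment. \emph{Stochastic Process. Appl.} 124, 2014.

\bibitem{DL} R. Diel and M. Lerasle. Non parametric estimation for random walks in random environment. \emph{Stochastic Process. Appl.} 128, 2018. arXiv:1606.03848.

\bibitem{Freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.

\bibitem{GKV} J. Geiger, G. Kersting and V. A. Vatutin. Limit theorems for subcritical branching processes in random environment. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39, 2003.

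\bibitem{GL} A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. \emph{Bernoulli} 14, 2008.

\bibitem{HLM} A. Havet, M. Lerasle and \'E. Moulines. Density estimation for RWRE. arXiv:1806.05839, 2018.

\bibitem{Kennedy} D. P. Kennedy. The Galton--Watson process conditioned on the total progeny. \emph{J. Appl. Probab.} 12, 1975.

\bibitem{Kesten} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 1973.

\bibitem{KKS} H. Kesten, M. V. Kozlov and F. Spitzer. A limit law for random walk in a random environment. \emph{Compositio Math.} 30, 1975.

\bibitem{Kozlov} M. V. Kozlov. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. \emph{Theory Probab. Appl.} 21, 1976.

\bibitem{MT} S. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Second edition, Cambridge University Press, 2009.

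\bibitem{Pou} R. Poudevigne. Random walk in random environment and their time-reversed counterpart. arXiv:1911.02183, 2019.

\bibitem{ST} C. Sabot and L. Tournier. Random walks in Dirichlet environment: an overview. arXiv:1601.08219, 2016.

\bibitem{Solomon} F. Solomon. Random walks in a random environment. \emph{Ann. Probab.} 3, 1975.

\bibitem{Zabell} S. L. Zabell. W. E. Johnson's ``sufficientness'' postulate. \emph{Ann. Statist.} 10, 1982.

\end{thebibliography}
\end{document}
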